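\documentclass[11pt,a4paper]{article}
\usepackage{geometry,amsmath,amsfonts,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\lal}{\langle}
\newcommand{\ral}{\rangle}

\title{Size-Independent Separation and Sharp Formation Rates\\ for Singular Cucker--Smale Strings of Bounded Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The string of $N$ agents introduced by Choi, Kalise and Peters, with communication weight $r^{-\alpha}$, $\alpha\ge1$, and a decentralized formation controller, is studied. Its exponential convergence was known under an energy condition together with an a priori bound on the gaps for all times. The a priori bound is proved here for every target pattern compatible with the initial ordering and the safety distances, at every energy. Under the same energy condition, the largest spacing and velocity errors are then at most $C\sqrt{E_0}\,(1+t)^{-1/4}\exp(-ct/N^2)$, where $E_0$ is the total initial energy. Given bounds on $E_0$ and on the initial and target gaps, the constants do not depend on $N$. For equal target gaps, both decay factors are optimal. For arbitrary targets and energies, the possible limits of each gap are classified, and the optimal energy threshold for flocking is determined.
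\end{abstract}

\section{Introduction}

A controller for a vehicle platoon should keep the vehicles apart, bring them to a common speed and arrange them at prescribed distances. Since platoons can be long, it also matters how these guarantees depend on the number of vehicles. The Cucker--Smale model \cite{CS} provides a mechanism for velocity consensus, and with a weight $r^{-\alpha}$, $\alpha\ge1$, the same mechanism excludes collisions in finite time \cite{CCMP}. A decentralized formation controller was added to this singular model in \cite{CKPP}.

In this work we study the nearest neighbour version on the line, due to Choi, Kalise and Peters \cite{CKP}. They prove flocking when the initial energy $E_0$ is below a threshold $E_*\in(0,\infty]$ fixed by the controller. Their main result \cite[Proposition 1]{CKP} gives exponential convergence to the pattern if, in addition, the gaps between neighbours are bounded away from zero on $[0,\infty)$. This is a hypothesis on the unknown solution, and \cite[Remark 4]{CKP} verifies it only when the energy is small relative to the target spacings. The resulting rate depends on $N$ and on the assumed bound. The dependence on $N$ is singled out in \cite{CKP} as a topic for further research.

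Related results are available for other models. Time-uniform separation holds for all-to-all singular interactions on the line \cite{ZZ}, and for a model with bonding forces \cite{KP}. For the uncontrolled singular model on digraphs, global existence and flocking are studied in \cite{JKLS}. The unconditional flocking result there requires a scrambling graph, which a long string is not. For linear symmetric bidirectional platoons, the stability margin decays like $N^{-2}$ \cite{HB1}, and asymptotic stability is known for sector nonlinearities \cite{HB2}. The nonlinear controllers of \cite{KTP} give global convergence, exponential under further conditions, but they use a repulsive barrier and a reference speed, and the present model has neither. For a chain with lubrication forces, distance bounds that are uniform in the hydrodynamic scaling are obtained on finite time intervals in \cite{LMPZ}.

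Our main result, Theorem \ref{thm:main}, removes the a priori hypothesis and determines the dependence on $N$. Call a pattern admissible if it respects the initial ordering of neighbours and lies strictly outside their safety distances. For such patterns and $E_0\le M<E_*$, we prove that the error $X$ considered in \cite{CKP} satisfies
\[
X(t)\le C\sqrt{E_0}\,(1+t)^{-1/4}\exp(-ct/N^2).
\]
The constants depend only on the model exponents, on $M$, and on bounds for the initial and target gaps. In particular, the time needed to bring every agent within a given tolerance is bounded independently of $N$. For equal target gaps $d$, any $c<\pi^2/(2d^\alpha)$ is allowed when $N$ is large, and neither this value nor the exponent $1/4$ can be exceeded. The energy is a sum over the agents and not an average. We show that bounds on individual agents alone do not give a size-independent safety distance.

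We also improve the energy condition for a fixed string. If $\alpha=1$ or $E_0\le E_*$, then the string flocks, and exponential formation occurs if and only if the pattern is admissible. If $\alpha>1$ and $E_*<\infty$, the string can break at energies arbitrarily close to $E_*$.

The proofs treat the string as a discrete viscous gas and borrow several ideas from that subject. Identity \eqref{eq:q} below is a discrete form of the representation of Kazhikhov and Shelukhin \cite{KS} and of the change of variables used by Pego \cite{Pego}. For the first link it already appears in the proof of \cite[Theorem 1]{CKP}, and a similar summation of forces is used in \cite[Proposition 4.5]{LMPZ}. Localizing such an identity to obtain time-independent bounds is an idea of Jiang \cite{Jiang}. Our estimates on the accelerations are in the spirit of Hoff \cite{Hoff}. In the present setting the restoring force stays bounded at contact, need not be monotone, and has a different equilibrium on each link.

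The paper is organized as follows. Section \ref{sec:pre} describes the model and its basic identities. Section \ref{sec:sep} proves the separation estimate, and Section \ref{sec:asy} classifies the long-time behavior. The main theorem is stated and proved in Section \ref{sec:exp}. Section \ref{sec:ex} gives three examples showing optimality.

\section{The model and preliminary results}\label{sec:pre}

Let $N\ge2$. Fix safety distances $\delta_i\ge0$ and desired values $z_i\in\RR$ of $x_i-x_{i+1}$, for $i=1,\dots,N-1$. The closed loop of \cite{CKP} can be written as
\begin{equation}\label{eq:sys}
\dot x_i=v_i,\qquad \dot v_i=\sigma_i-\sigma_{i-1},\qquad i=1,\dots,N,
\end{equation}
where $\sigma_0=\sigma_N=0$ and the force on the link between agents $i$ and $i+1$ is
\[
\sigma_i=\psi(|x_{i+1}-x_i|-\delta_i)(v_{i+1}-v_i)+f(x_{i+1}-x_i+z_i).
\]
The first term is the alignment interaction and the second is the control, with
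\[
\psi(r)=r^{-\alpha},\qquad f(\xi)=\xi\,\phi(\xi^2),\qquad \phi(r)=(1+r)^{-\beta}.
\]
\emph{Throughout, $\alpha\ge1$, $\beta>0$, and the initial data satisfy $|x_{i+1}^0-x_i^0|>\delta_i$ for all $i$.} The mean velocity is conserved, and by Galilean invariance we take it to be zero.

Let $s_i=\operatorname{sgn}(x^0_{i+1}-x^0_i)$. We define the gap, target gap, spacing error and relative velocity of link $i$ by
\begin{align*}
r_i&=s_i(x_{i+1}-x_i)-\delta_i, & d_i&=-s_iz_i-\delta_i,\\
e_i&=x_{i+1}-x_i+z_i=s_i(r_i-d_i), & w_i&=v_{i+1}-v_i=\dot e_i=s_i\dot r_i.
\end{align*}
We solve \eqref{eq:sys} in the open set where all $r_i>0$, on which its right hand side is smooth. The pattern is \emph{admissible} if $d_i>0$ for all $i$. For increasingly ordered agents this means $z_i<-\delta_i$. The error to be estimated is
\[
X(t)=\max_i|e_i(t)|+\max_{i,j}|v_i(t)-v_j(t)|.
\]

We write $\|\cdot\|$ for the Euclidean norm, without normalization by $N$. The total energy and its dissipation rate are
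\[
E=\frac12\|v\|^2+\sum_{i=1}^{N-1}F(e_i),\qquad D=\sum_{i=1}^{N-1}\psi(r_i)w_i^2,
\qquad\text{where}\quad F(\xi)=\frac12\int_0^{\xi^2}\phi(r)\,dr.
\]
Set $E_0=E(0)$ and
\[
E_*=\lim_{\xi\to\infty}F(\xi)=\begin{cases}\infty,&\beta\le1,\\ \frac1{2(\beta-1)},&\beta>1.\end{cases}
\]
In this notation, \cite[Proposition 1]{CKP} assumes $E_0<E_*$ and $\inf_{t\ge0}\min_ir_i(t)>0$.

Let $B:\RR^N\to\RR^{N-1}$ be given by $(Bv)_i=v_{i+1}-v_i$. We introduce the partial momenta $p_i=v_1+\dots+v_i$, with $p_0=p_N=0$. Regarding $p$ and $\sigma$ as vectors in $\RR^{N-1}$, we have
\begin{equation}\label{eq:B}
w=Bv,\qquad v=-B^{T}p,\qquad \dot v=-B^T\sigma,\qquad \dot p=\sigma.
\end{equation}
Finally, let $\Psi(r)=\log r$ if $\alpha=1$ and $\Psi(r)=r^{1-\alpha}/(1-\alpha)$ if $\alpha>1$. Thus $\Psi'=\psi$ and $\Psi(0+)=-\infty$.

\begin{lemma}\label{lem:basic}
On its interval of existence, a solution of \eqref{eq:sys} has the following properties.
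\begin{itemize}
\item[(i)] $\dot E=-D$.
\item[(ii)] $\|v\|^2\le2E$, $\ \sum_if(e_i)^2\le2E$, and $|p_i-p_j|\le\sqrt{2E_0|i-j|}$.
\item[(iii)] The quantity $q_i=\Psi(r_i)-s_ip_i$ satisfies
\begin{equation}\label{eq:q}
\dot q_i=-f(r_i-d_i).
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) is \cite[Lemma 1]{CKP}. Indeed, \eqref{eq:B} gives $\dot E=-\lal w,\sigma\ral+\sum_if(e_i)w_i=-D$. Since $\phi$ is decreasing and $\phi\le1$,
\begin{equation}\label{eq:fF}
f(\xi)^2\le\xi^2\phi(\xi^2)\le2F(\xi)\le\xi^2.
\end{equation}
This and the Cauchy--Schwarz inequality give (ii). For (iii), $f$ is odd, so $s_i\dot p_i=s_i\sigma_i=\psi(r_i)\dot r_i+f(r_i-d_i)$.
\end{proof}

We also record some standard discrete inequalities.

\begin{lemma}\label{lem:disc}
The singular values of $B$ are $\sqrt{\lambda_k}$, where $\lambda_k=4\sin^2(k\pi/(2N))$, $1\le k\le N-1$. Moreover, $4/N^2\le\lambda_1\le\pi^2/N^2$ and
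\begin{align}
\lambda_1\|v\|^2&\le\|w\|^2, & \lambda_1\|p\|^2&\le\|v\|^2,\label{eq:poin}\\
\|v\|_\infty^2&\le2\|v\|\|w\|, & \|\sigma\|_\infty^2&\le2\|\sigma\|\|\dot v\|.\label{eq:agmon}
\end{align}
\end{lemma}
\begin{proof}
The matrix $BB^T$ is the Dirichlet second difference matrix, with eigenvectors $(\sin(k\pi i/N))_i$ and eigenvalues $\lambda_k$. Since $v$ is orthogonal to $\ker B$, \eqref{eq:poin} follows from \eqref{eq:B}.

The function $g(\xi)=\xi|\xi|$ satisfies $|g(\xi)-g(\eta)|\le(|\xi|+|\eta|)|\xi-\eta|$. For each $i$ there is $j$ with $v_iv_j\le0$, and therefore
\[
v_i^2\le|g(v_i)-g(v_j)|\le\sum_k(|v_k|+|v_{k+1}|)|w_k|\le2\|v\|\|w\|.
\]
The same argument applies to $\sigma$, using $\sigma_0=0$.
\end{proof}

\section{Global existence and uniform separation}\label{sec:sep}

In this section we prove the separation bound that is assumed in \cite[Proposition 1]{CKP}. A direct use of \eqref{eq:q} would lose a factor $\sqrt N$ through $p_i$. We avoid this loss by comparing a compressed link with a bounded number of nearby links that are close to their targets.

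\begin{theorem}\label{thm:sep}
System \eqref{eq:sys} has a unique global smooth solution, and $r_i(t)>0$ for all $i$ and $t\ge0$. If $0<d_-\le d_i\le d_+$ for all $i$, then
\begin{equation}\label{eq:sep}
\Psi(r_i(t))\ge\Psi\big(\min\{r_i(0),d_-/2\}\big)-K(1+E_0)
\end{equation}
for all $i$ and $t\ge0$, where $K$ depends only on $\alpha,\beta,d_-,d_+$.
\end{theorem}
\begin{proof}
{\it (Global existence):} By Lemma \ref{lem:basic}, the functions $v$, $p_i$ and $\dot q_i$ are bounded. Hence $x$ and $\Psi(r_i)$ are bounded on bounded time intervals. On such intervals the solution stays in a compact subset of the state space, so it is global.

{\it (Uniform separation):} Put
\[
b=d_-/2,\qquad \mu=b\,\phi(d_+^2),\qquad \rho=\min\{r_i(0),b\}.
\]
We only need to consider a time $t$ with $r_i(t)<\rho$. Let $\tau<t$ be the last time before $t$ at which $r_i=\rho$. On $[\tau,t]$ we have $b\le d_i-r_i\le d_+$, so $-f(r_i-d_i)\ge\mu$. Writing $[h]=h(t)-h(\tau)$, we obtain from \eqref{eq:q}
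\begin{equation}\label{eq:sep1}
\Psi(r_i(t))-\Psi(\rho)\ge\mu(t-\tau)-|[p_i]|.
\end{equation}

Set $p_j=e_j=0$ for $j\le0$. The bound on $|p_i-p_j|$ in Lemma \ref{lem:basic} remains true for these indices. Call an integer $j<i$ \emph{good} if $|e_j(\tau)|\le b$ and $|e_j(t)|\le b$. By the energy bound, at most $2E_0/F(b)$ integers $j<i$ fail to be good. If $j\ge1$ is good, then $r_j(\tau)$ and $r_j(t)$ are at least $b$ and differ by at most $2b$. Thus \eqref{eq:q} gives
\begin{equation}\label{eq:sep2}
|[p_j]|\le2b\psi(b)+\int_\tau^t|f(e_j)|\,dt'.
\end{equation}
For $j\le0$ this inequality is trivial.

Let $m=\lfloor2E_0/\mu^2\rfloor+1$, and let $J$ consist of the $m$ largest good integers. Every $j\in J$ satisfies $i-j\le\ell:=m+2E_0/F(b)$, so that $|[p_i]-[p_j]|\le2\sqrt{2\ell E_0}$. Moreover, at every time,
\[
\frac1m\sum_{j\in J}|f(e_j)|\le\sqrt{2E_0/m}\le\mu.
\]
Averaging \eqref{eq:sep2} over $J$ therefore yields
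\[
|[p_i]|\le2\sqrt{2\ell E_0}+2b\psi(b)+\mu(t-\tau).
\]
When this is inserted in \eqref{eq:sep1}, the terms containing $t-\tau$ cancel. Since $\ell\le1+2E_0(\mu^{-2}+F(b)^{-1})$, we obtain \eqref{eq:sep}.
\end{proof}

\begin{remark}
No upper bound on $E_0$ is required. If the initial gaps are bounded below, \eqref{eq:sep} gives a safety distance of order $\exp(-KE_0)$ for $\alpha=1$, and of order $(1+E_0)^{-1/(\alpha-1)}$ for $\alpha>1$, for every $N$. By Proposition \ref{prop:headon}, the linear dependence on $E_0$ in \eqref{eq:sep} is optimal. As in \cite{CKP}, separation concerns consecutive agents. For an ordered string it implies separation of all pairs.
\end{remark}

\section{Time-asymptotic behavior for arbitrary patterns}\label{sec:asy}

We next describe the solutions for fixed $N$, with no assumption on the energy or on the pattern. We say that link $i$ \emph{breaks} if $r_i(t)\to\infty$.

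\begin{theorem}\label{thm:class}
Every solution of \eqref{eq:sys} has the following properties as $t\to\infty$.
\begin{itemize}
\item[(i)] For each $i$, either link $i$ breaks or $r_i(t)\to\max\{d_i,0\}$.
\item[(ii)] If $\alpha=1$ or $E_0\le E_*$, no link breaks.
\item[(iii)] All velocities converge, and $w_i\to0$ for every link that does not break.
\item[(iv)] If link $i$ does not break, then
\[
\frac{\Psi(r_i(t))}{t}\to-f(|d_i|)\quad\text{when }d_i<0,\qquad
(\alpha t)^{1/\alpha}r_i(t)\to1\quad\text{when }d_i=0.
\]
\end{itemize}
In particular, if $\alpha=1$ or $E_0\le E_*$, the string flocks: its diameter stays bounded and $\max_{i,j}|v_i-v_j|\to0$.
\end{theorem}
\begin{proof}
Recall that $|p_i|\le\sqrt{2NE_0}$ and $\int_0^\infty D\,dt\le E_0$.

(i) Suppose that $r_i(t_k)\to r_*\in(0,\infty)$ along a sequence $t_k\to\infty$. Let $\Theta$ be a primitive of $\sqrt\psi$. For $T>0$ and $t\in[t_k,t_k+T]$,
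\[
|\Theta(r_i(t))-\Theta(r_i(t_k))|\le\Big(T\int_{t_k}^\infty D\,dt'\Big)^{1/2}\to0.
\]
Hence $r_i\to r_*$ uniformly on these intervals. Integrating \eqref{eq:q} over them and letting $k\to\infty$ gives $T|f(r_*-d_i)|\le2\sqrt{2NE_0}$. As $T$ is arbitrary, $r_*=d_i$.

Every number strictly between $\liminf r_i$ and $\limsup r_i$ would be such a limit point. Therefore $r_i$ has a limit in $[0,\infty]$, and this limit is $0$, $d_i$ or $\infty$. If it is $0$, then $q_i\to-\infty$. This is impossible when $d_i>0$, because $q_i$ is then eventually increasing by \eqref{eq:q}.

(ii) Suppose that link $i$ breaks. Then $q_i$ is eventually decreasing, so $\Psi(r_i)$ is bounded above. This excludes $\alpha=1$. We also have $\lim E(t)\ge E_*$. If $E_0\le E_*$, this forces $E$ to be constant. Then $D\equiv0$ and $r_i$ is constant, a contradiction.

(iii) If link $i$ breaks, then $\alpha>1$ and $\Psi(r_i)\to0$. The function $q_i$ is bounded and eventually monotone, so $p_i$ converges. The broken links divide the agents into blocks. Let $\bar v$ be obtained from $v$ by replacing each entry by the mean over its block. Each block sum is a difference of two convergent partial momenta, so $\bar v$ converges.

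The energy converges, and by (i) so does $\sum_iF(e_i)$. Thus $\|v-\bar v\|^2=\|v\|^2-\|\bar v\|^2$ converges. On the links inside a block, $\psi(r_i)$ is bounded below by a positive constant. Hence $\|v-\bar v\|^2$ is bounded by a multiple of $D$. It is therefore integrable, and its limit is zero.

(iv) If $d_i<0$, then $\dot q_i\to-f(|d_i|)$, and the claim follows since $p_i$ is bounded. If $d_i=0$, then $q_i\to-\infty$, and $\rho=\Psi^{-1}(q_i)$ is defined for large $t$. For $\alpha>1$ we have $(\rho/r_i)^{1-\alpha}=q_i/\Psi(r_i)\to1$. For $\alpha=1$, parts (ii) and (iii) give $v\to0$, so $\rho/r_i=\exp(-s_ip_i)\to1$. In both cases
\[
\frac d{dt}\rho^{-\alpha}=-\frac{\alpha\dot q_i}{\rho}=\frac{\alpha f(r_i)}{\rho}\to\alpha.
\]
Hence $\rho^{-\alpha}/(\alpha t)\to1$, which proves the claim.
\end{proof}

\begin{remark}
For an admissible pattern, the only alternative to convergence is a splitting into blocks, each of which flocks and acquires its own part of the pattern. This agrees with the clustering seen numerically in \cite[Section 6]{CKP}.
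\end{remark}

\section{Emergence of the pattern with size-independent constants}\label{sec:exp}

We begin with an algebraic decay estimate in which $N$ does not appear. Its proof works with the total force $\sigma$, so it needs neither monotonicity of $f$ nor any relation between the targets of different links.

\begin{lemma}\label{lem:alg}
Suppose that $E_0\le M$, and that $0<a\le r_i(t)\le R$ and $|e_i(t)|\le R$ for all $i$ and $t\ge0$. Then
\[
X(t)\le C\sqrt{E(\tau)}\,(1+t-\tau)^{-1/4}\qquad\text{for }0\le\tau\le t,
\]
where $C$ depends only on $\alpha,\beta,a,R,M$.
\end{lemma}
\begin{proof}
The hypotheses are preserved by a forward time shift, so we take $\tau=0$. All constants below depend only on $\alpha,\beta,a,R,M$. The quantities $\psi(r_i)$, $1/\psi(r_i)$, $|\psi'(r_i)|$, $|f'(e_i)|$ and $|w_i|$ are bounded by such a constant. Define
\[
H=\|\dot v\|^2+\|w\|^2.
\]
By Lemma \ref{lem:basic} and $\|B\|\le2$, we have $\|\sigma\|^2+H\le CE$.

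{\it (Pointwise bound):} We have $|e_i|\le|f(e_i)|/\phi(R^2)$ and $f(e_i)=\sigma_i-\psi(r_i)w_i$. Hence $X\le C(\|\sigma\|_\infty+\|v\|_\infty)$, and \eqref{eq:agmon} gives
\begin{equation}\label{eq:X4}
X^4\le CEH.
\end{equation}

{\it (Integrability of $H$):} Let
\[
G=\sum_i\Big(\frac12\psi(r_i)w_i^2+f(e_i)w_i\Big),
\]
so that $|G|\le CE_0$. By \eqref{eq:B}, $\lal\sigma,\dot w\ral=-\|\dot v\|^2$. Therefore
\[
\dot G=-\|\dot v\|^2+\sum_i\Big(\frac12s_i\psi'(r_i)w_i^3+f'(e_i)w_i^2\Big)\le-\|\dot v\|^2+C\|w\|^2.
\]
Since $\|w\|^2\le CD$, integration gives
\begin{equation}\label{eq:intH}
\int_0^\infty H\,dt\le CE_0.
\end{equation}

{\it (Decay of $H$):} By \eqref{eq:B} again, $\lal\dot v,\ddot v\ral=-\lal\dot\sigma,\dot w\ral$. Hence
\[
\frac12\dot H=-\sum_i\psi(r_i)\dot w_i^2-\sum_i\Big(s_i\psi'(r_i)w_i^2+(f'(e_i)-1)w_i\Big)\dot w_i.
\]
From $f'(\xi)=(1+\xi^2)^{-\beta}-2\beta\xi^2(1+\xi^2)^{-\beta-1}$ we get $|f'(\xi)-1|\le3\beta\xi^2$. Young's inequality and \eqref{eq:X4} now yield
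\[
\dot H\le C\sum_i(w_i^4+e_i^4w_i^2)\le C(H+X^4)H\le CH^2.
\]
By Gr\"onwall's lemma and \eqref{eq:intH}, for $0\le t'\le t$,
\[
H(t)\le H(t')\exp\Big(C\int_0^\infty H\Big)\le CH(t').
\]
Integrating in $t'\in[0,t]$ gives $tH(t)\le CE_0$. Together with $H\le CE_0$, this shows that $H(t)\le CE_0/(1+t)$. The result follows from \eqref{eq:X4}.
\end{proof}

We can now prove the main theorem. Its hypotheses involve only the parameters and the initial data, and for $\beta\le1$ the bound $M$ is arbitrary.

\begin{theorem}\label{thm:main}
Let $\alpha\ge1$, $\beta>0$, $0<d_-\le d_+$, $r_->0$ and $0<M<E_*$. There are positive constants $C=C(\alpha,\beta,d_\pm,r_-,M)$ and $c=c(\alpha,d_\pm)$ with the following property. For every $N\ge2$, if
\[
d_-\le d_i\le d_+,\qquad r_i(0)\ge r_-\quad(1\le i\le N-1),\qquad E_0\le M,
\]
then for all $t\ge0$ we have $\min_ir_i(t)\ge1/C$ and
\begin{equation}\label{eq:main}
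X(t)\le C\sqrt{E_0}\,(1+t)^{-1/4}\exp\Big(-\frac{ct}{N^2}\Big).
\end{equation}
Moreover, any $c\in(0,\pi^2\psi(d_+)/2)$ can be used for $N\ge N_0(\alpha,d_\pm,c)$, with $C$ then depending also on $c$.
\end{theorem}
\begin{proof}
{\it (Entrance into a neighbourhood of the pattern):} Theorem \ref{thm:sep} bounds the gaps from below. The inequality $F(e_i)\le M<E_*$ bounds $|e_i|$, and hence $r_i$, from above. Thus Lemma \ref{lem:alg} applies with constants independent of $N$.

Fix $\theta\in(0,1)$, allow the constants to depend on it, and set $\bar\psi=\psi(d_-/2)$. By Lemma \ref{lem:alg} there is a time $T=T(\alpha,\beta,d_\pm,r_-,M,\theta)$ such that
\begin{equation}\label{eq:near}
\theta\psi(d_+)\le\psi(r_i)\le\bar\psi,\qquad\phi(e_i^2)\ge\theta
\qquad\text{for all $i$ and $t\ge T$.}
\end{equation}
For these times, \eqref{eq:fF} gives
\begin{equation}\label{eq:equiv}
\theta(\|v\|^2+\|e\|^2)\le2E\le\|v\|^2+\|e\|^2.
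\end{equation}

{\it (Decay of the energy):} As in \cite{CKP}, we add a cross term to the energy. We use $-\lal e,p\ral$, the usual choice for damped wave equations, in place of their $\lal e,w\ral$. Let
\[
L=E-\varepsilon\lal e,p\ral,\qquad
\varepsilon=\min\Big\{\frac{\theta^2\psi(d_+)\lambda_1}{2},\ \frac{4\theta(1-\theta)^2}{\bar\psi},\ \theta(1-\theta)\sqrt{\lambda_1}\Big\}\le\frac12.
\]
For $t\ge T$, \eqref{eq:poin} and \eqref{eq:equiv} give $\varepsilon|\lal e,p\ral|\le\varepsilon E/(\theta\sqrt{\lambda_1})\le(1-\theta)E$. Consequently,
\[
\theta E\le L\le(2-\theta)E\le E/\theta.
\]
By \eqref{eq:B}, $\lal w,p\ral=-\|v\|^2$ and $\dot p=\sigma$, so
\[
\dot L=-D+\varepsilon\|v\|^2-\varepsilon\sum_i\phi(e_i^2)e_i^2-\varepsilon\sum_i\psi(r_i)e_iw_i.
\]
By Young's inequality, the last term is at most
\[
(1-\theta)D+\frac{\varepsilon^2\bar\psi}{4(1-\theta)}\|e\|^2\le(1-\theta)D+\varepsilon\theta(1-\theta)\|e\|^2.
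\]
In addition, $\theta D\ge\theta^2\psi(d_+)\lambda_1\|v\|^2\ge2\varepsilon\|v\|^2$ by \eqref{eq:near} and \eqref{eq:poin}. Combining these estimates, we find for $t\ge T$
\[
\dot L\le-\varepsilon\|v\|^2-\theta^2\varepsilon\|e\|^2\le-2\theta^2\varepsilon E\le-2\theta^3\varepsilon L.
\]
Since $E\le E_0$ on $[0,T]$ and $2\theta^3\varepsilon\le1$, it follows that
\[
E(t)\le\theta^{-2}\exp(T)\,E_0\exp(-2\theta^3\varepsilon t)\qquad\text{for all }t\ge0.
\]

{\it (Conclusion):} Lemma \ref{lem:alg} with $\tau=\theta t$ now gives
\[
X(t)\le C\sqrt{E_0}\,(1+t)^{-1/4}\exp(-\theta^4\varepsilon t).
\]
For $\theta=1/2$, the bound $\lambda_1\ge4/N^2$ shows that $\theta^4\varepsilon\ge c(\alpha,d_\pm)/N^2$. This proves \eqref{eq:main}. For any fixed $\theta$ and large $N$, the first entry in the definition of $\varepsilon$ is the smallest, so $N^2\theta^4\varepsilon\to\theta^6\pi^2\psi(d_+)/2$. Choosing $\theta$ close to $1$ proves the last assertion.
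\end{proof}

For a fixed string, we obtain a necessary and sufficient condition.

\begin{corollary}\label{cor:iff}
The error $X(t)$ tends to zero exponentially if and only if the pattern is admissible and no link breaks. In particular, if $\alpha=1$, or $\beta\le1$, or $E_0\le E_*$, then exponential convergence is equivalent to admissibility.
\end{corollary}
\begin{proof}
Suppose that the pattern is admissible and no link breaks. By Theorem \ref{thm:class}(i), the errors $e_i$ are bounded. This was the only use of $M<E_*$ in the preceding proof, so \eqref{eq:main} holds with a constant $C$ depending on the solution.

Conversely, if link $i$ breaks or $d_i<0$, then $e_i$ does not tend to zero. If $d_i=0$ and the link does not break, then $|e_i|=r_i\sim(\alpha t)^{-1/\alpha}$ by Theorem \ref{thm:class}(iv). The last assertion follows from Theorem \ref{thm:class}(ii).
\end{proof}

\begin{remark}
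In the setting of Theorem \ref{thm:main}, we have $X(t)\le\eta$ for all $t\ge C^4M^2\eta^{-4}$, whatever the length of the string. For $\beta>1$, the restriction $M<E_*$ is necessary for the uniform estimate \eqref{eq:main}, even if $\alpha=1$. Indeed, a string at rest with a single nonzero spacing error has $E_0<E_*$, while $X(0)$ can be arbitrarily large.
\end{remark}

\section{Examples and optimality}\label{sec:ex}

We give three analytical examples, which test Theorems \ref{thm:main}, \ref{thm:sep} and \ref{thm:class} in turn. In all of them the agents are increasingly ordered, so $s_i=1$.

\subsection{Slow convergence near an equally spaced pattern}

For equal target gaps, \eqref{eq:main} has a matching lower bound in both $t$ and $N$.

\begin{proposition}\label{prop:lower}
Let $d_i=d>0$ for all $i$, and put $\kappa=\psi(d)$. For every $N\ge2$ and $t\ge0$, there are initial data arbitrarily close to the pattern, with $E_0>0$, such that
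\[
X(t)\ge\frac12\exp(-2\pi^2\kappa)\,\sqrt{E_0}\,(1+t)^{-1/4}\exp\Big(-\frac{\pi^2\kappa t}{2N^2}\Big).
\]
\end{proposition}
\begin{proof}
On the Euclidean space $V=\{(e,v):\sum_iv_i=0\}$, the linearization of \eqref{eq:sys} at the origin is
\[
\dot e=Bv,\qquad\dot v=-B^T(e+\kappa Bv).
\]
Let $S(t)$ be its flow. The singular value decomposition of $B$ splits $V$ into $N-1$ orthogonal invariant planes. On the $k$-th plane the generator has trace $-\kappa\lambda_k$, so the flow has determinant $\exp(-\kappa\lambda_kt)$. The squared Hilbert--Schmidt norm of a $2\times2$ matrix is at least twice its determinant. Hence
\[
\|S(t)\|_{HS}^2\ge2\sum_{k=1}^{N-1}\exp(-\kappa\lambda_kt).
\]
The left side is the sum of the squared norms of the $2N-1$ coordinate functionals of $U\mapsto S(t)U$. Since $\lambda_k\le\pi^2k^2/N^2$, there is a unit vector $U\in V$ with
\[
\|S(t)U\|_\infty^2\ge\frac1N\sum_{k=1}^{N-1}\exp\Big(-\frac{\pi^2\kappa k^2t}{N^2}\Big).
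\]
Keep only the terms with $k\le\lceil(N-1)/\sqrt{1+t}\,\rceil$. For these, either $k=1$ or $k\le2(k-1)\le2N/\sqrt{1+t}$. In both cases $(k^2-1)t/N^2\le4$. Thus
\[
2\|S(t)U\|_\infty^2\ge\exp(-4\pi^2\kappa)\,(1+t)^{-1/2}\exp\Big(-\frac{\pi^2\kappa t}{N^2}\Big).
\]

Now start the nonlinear system from $\eta U$ and let $\eta\downarrow0$. Then $E_0=\eta^2/2+o(\eta^2)$ and, by smooth dependence on the data, $(e,v)(t)=\eta S(t)U+o(\eta)$. Since $v$ has zero mean, $X\ge\|(e,v)\|_\infty$. Therefore $\liminf_{\eta\downarrow0}X(t)^2/E_0\ge2\|S(t)U\|_\infty^2$, which proves the claim.
\end{proof}

\subsection{Two halves of a string moving towards each other}

The next example shows that the loss in \eqref{eq:sep} must be linear in $E_0$. Its initial spacing errors vanish and its initial speeds do not depend on $N$, yet the smallest gap tends to zero as $N\to\infty$.

\begin{proposition}\label{prop:headon}
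Let $N=2m$ and $r_i(0)=d_i=d>0$ for all $i$. Let $v_j(0)=2d$ for $j\le m$ and $v_j(0)=-2d$ for $j>m$. Then $E_0=4md^2$ and
\[
\min_{0\le t\le m}\Psi(r_m(t))\le\Psi(d)-\frac{E_0}{4d}.
\]
\end{proposition}
\begin{proof}
Put $g_k=\min\{k,N-k\}$. Then $\sum_kg_k=m^2$, and summation by parts gives $\sum_kg_kw_k=-2p_m$. Since $e_k(0)=0$ and $e_k>-d$,
\[
\int_0^mp_m\,dt=-\frac12\sum_kg_ke_k(m)\le\frac{m^2d}{2}.
\]
Let $A=\Psi(d)-\min_{[0,m]}\Psi(r_m)$. We have $p_m(0)=2md$ and $f(e_m)\ge-d$, so \eqref{eq:q} gives $p_m(t)\ge2md-A-td$ on $[0,m]$. Integrating, we find $\frac32m^2d-mA\le\frac12m^2d$. Hence $A\ge md=E_0/(4d)$.
\end{proof}

\subsection{Break-up just above the energy threshold}

Finally, the energy threshold in Theorem \ref{thm:class}(ii) cannot be raised.

\begin{proposition}\label{prop:break}
Let $\alpha>1$, $\beta>1$, $N\ge2$ and $d_i>0$ for all $i$. For every $M>E_*$ there are initial data with $E_0<M$ for which the first link breaks.
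\end{proposition}
\begin{proof}
Choose $\eta>0$ with $\eta^2<\min\{M-E_*,F(1)\}$. Since $\alpha,\beta>1$, we can choose $R>2N$ so large that
\[
F(R/2)\ge E_*-\frac{\eta^2}2,\qquad
-\Psi(R)+\int_0^\infty\Big(\frac{R+\eta t}{2}\Big)^{1-2\beta}dt\le\frac\eta4.
\]
Take $e_1(0)=R$ and $v_1(0)=-\eta(N-1)/N$. For $j\ge2$, take $e_j(0)=0$ and $v_j(0)=\eta/N$. Then $E_0<E_*+\eta^2/2<M$. The function
\[
Y=\sum_{k=1}^{N-1}\frac{N-k}{N-1}\,e_k
\]
satisfies $\dot Y=-Nv_1/(N-1)$, with $Y(0)=R$ and $\dot Y(0)=\eta$.

We claim that $e_1(t)>(R+\eta t)/2$ for all $t\ge0$. Otherwise, let $t_*>0$ be the first time of equality. On $[0,t_*]$ we have $F(e_j)\le E_0-F(R/2)<F(1)$ for $j\ge2$. Hence $|e_j|\le1$ for $j\ge2$, and $|Y-e_1|\le N$. Since $\Psi<0$ and $f(\xi)\le\xi^{1-2\beta}$ for $\xi>0$, identity \eqref{eq:q} gives on this interval
\[
v_1(t)-v_1(0)=\Psi(r_1(t))-\Psi(R+d_1)+\int_0^tf(e_1)\,dt'\le\frac\eta4.
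\]
Thus $\dot Y\ge\eta/2$ on $[0,t_*]$, and
\[
e_1(t_*)\ge R-N+\frac{\eta t_*}2>\frac{R+\eta t_*}2.
\]
This contradiction proves the claim, and so $r_1\to\infty$.
\end{proof}

\subsection*{Conclusions}

For $\alpha\ge1$, the separation hypothesis of \cite[Proposition 1]{CKP} holds for every admissible pattern. By Corollary \ref{cor:iff} and Proposition \ref{prop:break}, such a pattern attracts all correspondingly ordered initial data of an ordered string exponentially fast exactly when $\alpha=1$ or $\beta\le1$. In the remaining cases $E_0\le E_*$ suffices, and this threshold is optimal. With $E_0\le M<E_*$ and fixed bounds on the initial and target gaps, the safety distance and the time needed to reach a given tolerance are controlled independently of $N$. The length of the string enters \eqref{eq:main} only through the time scale $N^2$ of the exponential factor. Our separation argument uses the one-dimensional chain structure, and we do not address the multidimensional model of \cite{CKPP}.

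\end{document}
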